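# Transient Stability of Grid-Following Inverter Networks above an Explicit Short-Circuit Ratio, without Bandwidth Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transient stability of a grid-following inverter depends on the interaction of its phase-locked loop (PLL), DC-link voltage control (DVC) and terminal voltage control (TVC). Zhang *et al.* analyzed this interaction for one inverter with widely separated bandwidths. This paper treats any number of inverters, with unequal bandwidths and no separation. The network is inductive, quasi-static and tied to an infinite bus, and the current loops are ideal. An explicit set is proved to be invariant and exponentially attracted to one operating point when the smallest equivalent short-circuit ratio $S$ exceeds a threshold. The threshold is independent of network size, topology and loop speeds.

For proportional loops without TVC, the threshold is 2 if no PLL is slower than its own DVC, which is best possible. It is at most 2.15 for arbitrary bandwidths. In the first case, DVC integral action of relative strength $\zeta$ raises it to $2+2\sqrt2\zeta+O(\zeta^2)$, and the linear term is necessary for restart. With overdamped PLLs, critically damped DVCs, limited voltage support and near-full input power, $S\ge3.9$ suffices for the model with five states per inverter. Finally, for proportional loops and $S$ near 2, the phase-jump resilience that a fast PLL gives one inverter can fail for two.

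## I. Introduction

Wind and solar plants connect many grid-following (GFL) inverters to weak networks, and each inverter has its own controller settings. An operator needs to know which disturbances such a system survives, preferably without knowing those settings.

The large-signal behavior of one PLL is well understood [2], and an energy function for a single proportional-integral (PI) loop is available [3]. Multi-inverter systems have been studied through aggregation [4], local energy functions [5] and small-gain arguments [6]. These results concern the synchronization dynamics, with prescribed GFL current references.

For small-signal stability, network criteria are given in [7], [8]. For steady state, invariant-set arguments certify that a power flow solution exists [11], [12]. On an inductive network at unity power factor, the condition of [12] holds when the equivalent short-circuit ratio (SCR) [9] exceeds 2 at every bus. Static indices do not by themselves certify recovery, and [10] describes the estimation of the region of attraction (ROA) of large inverter systems as open.

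The closest work is that of Zhang, Gu, Zhu, Li, Chiang and Green [1]. They showed that prescribing the current hides an important instability: the DVC raises the current, the PLL advances, and the terminal voltage falls. Their analysis covers one inverter in the limit of separated bandwidths. They leave multi-inverter systems to future work.

This paper removes both restrictions. Theorem 1 gives an explicit ROA estimate for a network of inverters with all three outer loops, without model reduction. The network enters only through its smallest equivalent SCR. For proportional loops without TVC, in which no PLL is slower than its own DVC, the static limit $S=2$ is also the dynamic limit. Theorems 2 and 3 give instability results that measure the sharpness of the estimate.

The half-plane bound used below was suggested by the parabola theorem for continued fractions [13] and is related to the invariant sets of [12]. The proofs also use set invariance [14] and input–output estimates [15]. The main new ingredient is identity (5), which expresses the harmful effect of the PLL on the DVC as a time derivative.

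## II. The Proposed Angle Window Method

### A. Modelling of a GFL inverter network

Consider $N$ inverters and an infinite bus. The reactance matrix $X$ is symmetric and positive semidefinite, with nonnegative entries and positive diagonal. Every connected radial or meshed network of series inductors has these properties, since $X$ is read from the inverse of a grounded Laplacian. Inverters may share a bus.

Let $U_0$ be the lowest grid voltage to be tolerated, and let $P_k>0$ be the largest input power of inverter $k$. Voltages are divided by $U_0$. The power and current of inverter $k$ are divided by $P_k$ and $P_k/U_0$. With grid voltage $U$, PLL angles $\delta_k$, active currents $i_k$ and supporting reactive currents $q_k$,

$$
V_k=U+j\sum_l W_{kl}(i_l-jq_l)e^{j\delta_l},\qquad W_{kl}=\frac{X_{kl}P_l}{U_0^2},\qquad v_{d,k}+jv_{q,k}=V_ke^{-j\delta_k}. \tag{1}
$$

Omitting the index $k$, the loops of an inverter with input power $p$ are

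$$
\dot\delta=a[v_q+\alpha(\delta-y)],\qquad \dot y=\alpha a(\delta-y), \tag{2a}
$$

$$
\dot i=b[p-iv_d+qv_q+\zeta(i-z)],\qquad \dot z=\zeta b(i-z), \tag{2b}
$$

$$
\dot\chi=\omega_{\rm tvc}[-\chi+k_v(V_{\rm ref}-v_d)],\qquad q=\sigma(\chi). \tag{2c}
$$

These are the controllers of [1] in different coordinates. The PLL integrator is $\alpha a(\delta-y)$, the DVC integrator is $z$, and $i-z$ is proportional to $v_{\rm dc}^2-V_{\rm dc,ref}^2$. In the notation of [1],

$$
a=U_0\omega_{\rm pll},\qquad b=U_0\omega_{\rm dvc},\qquad \alpha=\frac{k_{\rm i,pll}}{U_0k_{\rm p,pll}^2},\qquad \zeta=\frac{\zeta_{\rm dvc}}{U_0}.
$$

Each inverter has its own $V_{\rm ref}$ and its own positive $a,b,\omega_{\rm tvc},k_v$. The integral strengths satisfy $0\le\alpha_k\le\bar\alpha$ and $0\le\zeta_k\le\bar\zeta$. A loop with $\alpha_k=0$ or $\zeta_k=0$ is *proportional*, and its state $y_k$ or $z_k$ is omitted.

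The model differs from the differential equations of [1] in two respects. First, reactances are evaluated at nominal frequency. Second, the TVC output passes through a nondecreasing Lipschitz limiter $\sigma_k:\mathbb R\to[0,\bar q]$. The case $\bar q=0$ means no TVC. Active-current limiters and DC choppers are not modelled.

The smallest equivalent SCR is

$$
S=\frac1\varepsilon,\qquad \varepsilon=\max_k\sum_lW_{kl}. \tag{3}
$$

Assume $S>2$, and put

$$
\delta_s=\tfrac12\arcsin(2\varepsilon),\qquad \delta_u=\tfrac\pi2-\delta_s,\qquad \rho_s=\cos\delta_s .
$$

The two angles are the stable and unstable equilibrium angles of a single inverter with SCR $S$, $U=p=1$ and no TVC.

### B. Angle window method

For any angle $\gamma$, (1) gives

$$
\begin{aligned}
\operatorname{Re}(V_ke^{-j\gamma})&=U\cos\gamma+\sum_lW_{kl}[i_l\sin(\gamma-\delta_l)+q_l\cos(\gamma-\delta_l)],\\
-\operatorname{Im}(V_ke^{-j\gamma})&=U\sin\gamma-\sum_lW_{kl}[i_l\cos(\gamma-\delta_l)-q_l\sin(\gamma-\delta_l)].
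\end{aligned}\tag{4}
$$

Choose a window $[\beta-\Psi,\beta]$ with $0<\beta\le\Psi<\pi/2$. Write $\psi_k=\beta-\delta_k$ and $V_ke^{-j\beta}=A_k-jB_k$. If $U\ge1$, all angles lie in the window and all $i_l\ge0$, then $A_k\ge\cos\beta$, however large the currents are.

The DVC responds to $v_d$, which can be smaller than $A$ when the PLL is misaligned. The two are related by

$$
v_d=\frac{A}{\cos\psi}-v_q\tan\psi . \tag{5}
$$

For a proportional PLL, $v_q\tan\psi=a^{-1}\frac{d}{dt}\ln\cos\psi$. Misalignment can therefore lower $v_d$ temporarily, but cannot hold its long-term average below $\cos\beta$. This is true at every bandwidth.

The temporary effect is absorbed by a current envelope. For the bandwidth ratio $\theta=b/a$, define on $[0,\Psi]$

$$
m_\theta(\psi)=\begin{cases}\cos^\theta\psi,&\theta\le1,\\[2pt]
\cos\psi+(\theta-1)\sin^\theta\psi\displaystyle\int_\psi^\Psi\sin^{1-\theta}t\,dt,&\theta>1,\end{cases}\tag{6}
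$$

with $m_\theta(0)=1$. Two bandwidth sequences are considered.

- **Sequence A:** $\theta_k\le1$ for every $k$. Set $\mu=M=1$.
- **Sequence B:** the $\theta_k$ are arbitrary, and the window has $\Psi\le\pi/4$. Set $\mu=\sec\Psi$ and $M=1+e^{-2}\sin^2\Psi$.

Neither sequence relates the speeds of different inverters or restricts $\omega_{\rm tvc}$. Define

$$
r=\cos\beta-\bar\alpha\Psi,\quad \Pi=1+\bar q\cos\beta\sin\Psi,\quad J_0=\frac{\Pi}{r-\bar\zeta\mu/4},\quad J=\frac{\Pi+\bar\zeta\mu J_0}{r}. \tag{7}
$$

Let $\Omega$ be the set of states such that, for every $k$,

$$
\delta_k,y_k\in[\beta-\Psi,\beta],\qquad 0\le z_k\le\mu J,\qquad 0\le i_k\le\min\{J_0+z_k/\mu,\;J\}\,m_{\theta_k}(\psi_k). \tag{8}
$$

The states $\chi_k$ are unrestricted. If $z_k$ is omitted, the minimum is replaced by $J$.

The *invariance condition* is

$$
\sin(\Psi-\beta)\ge\bar\alpha\Psi,\qquad r>\frac{\bar\zeta\mu}4,\qquad \Gamma_1:=\frac{\varepsilon MJ+\bar\alpha\Psi}{\sin\beta}<1. \tag{9}
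$$

It implies $J\ge J_0\ge\Pi/\cos\beta$. Hence $\sin2\beta>2\varepsilon$, that is, $\delta_s<\beta<\delta_u$.

The *convergence condition* is

$$
r_1>0,\qquad \Gamma_2:=\varepsilon\min\{G_1,G_2\}<1,\qquad \Gamma_3:=\frac{\varepsilon\bar q}{\rho_s}+\frac{\varepsilon^2MJ/\rho_s^2+\varepsilon\bar q}{r_1}<1, \tag{10}
$$

where

$$
r_1=\cos\beta-\frac{9\bar\alpha}{4\sqrt{\cos\Psi}},\quad
G_1=\frac{\sqrt{(\mu^2J^2+\bar q^2)(1+2\bar\zeta/\rho_s)}}{\rho_s},\quad
G_2=\frac{\sqrt{\rho_s^{-2}+\bar q^2}}{\cos\beta\cos\Psi-\bar\zeta}.
$$

Set $G_2=\infty$ if its denominator is not positive. Both conditions remain true when $S$ increases.

Piecewise continuous inputs are *admissible* if, at all times,

$$
U\ge1,\qquad p_{\min}\le p_k\le1,\qquad p_{\min}:=\bar\zeta\mu J+\bar q\,(U\sin\beta+\varepsilon\bar q\sin\Psi). \tag{11}
$$

The lower bound prevents reversal of the active current. It is zero for proportional DVC without TVC.

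**Theorem 1.** *Consider (1)–(2) under Sequence A or B, and assume (9).*

1. *For all admissible inputs, $\Omega$ is forward invariant. In $\Omega$, $|V_k|\ge\cos\beta$ for every $k$.*
2. *Suppose also that (10) holds and that the inputs are admissible and constant, with all $p_k>0$. Then $\Omega$ contains exactly one equilibrium. It lies in the interior of $\Omega$ and is exponentially stable. Every solution starting in $\Omega$ converges to it exponentially.*

Part 1 is proved in Appendix A and part 2 in Appendix B. The set $\Omega$ is a product of one set per inverter, so the tolerated deviation of each inverter does not shrink as $N$ grows.

## III. Stability Regions under Different Loop Configurations

### A. Bandwidth sequence: $\omega_{\rm pll}$ no smaller than $\omega_{\rm dvc}$

**Corollary 1.** *Let all loops be proportional, with $\bar q=0$ and all $\theta_k\le1$. For every $S>2$ and all constant $U\ge1$ and $p_k\in(0,1]$, there is an exponentially stable equilibrium whose ROA contains*

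$$
-\delta_s<\delta_k<\delta_u,\qquad 0\le i_k<\frac{\cos^{\theta_k}(\delta_u-\delta_k)}{\cos\delta_u},\qquad k=1,\dots,N. \tag{12}
$$

*Proof.* Take any $\beta\in(\delta_s,\delta_u)$ and $\Psi\in[\beta,\pi/2)$. Then $J=\sec\beta$, and

$$
\Gamma_1=\frac{2\varepsilon}{\sin2\beta},\qquad \Gamma_2\le\frac{\cos\delta_u}{\cos\beta},\qquad \Gamma_3=\frac{\cos^2\delta_u}{\cos^2\beta}
$$

are all less than 1. By Lemma 2 in Appendix B, the equilibrium for one window lies in $\Omega$ for every such window, so all windows give the same equilibrium. Let $\beta\uparrow\delta_u$ and $\Psi\uparrow\pi/2$. ∎

The threshold cannot be lowered, because a single inverter with $U=p=1$ and $S<2$ has no equilibrium [1]. For $S>2$, the unstable equilibrium $(\delta_u,\sec\delta_u)$ of that inverter is a corner of (12).

### B. Bandwidth sequence: arbitrary

**Corollary 2.** *Let all loops be proportional, with $\bar q=0$. If $S\ge2.15$, both parts of Theorem 1 hold with $\beta=\Psi=41^\circ$ for every choice of the $2N$ bandwidths.*

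The conditions are checked in the first row of Table I. The best threshold valid for all networks and all bandwidths therefore lies between 2 and 2.15. Whether it equals 2 is not settled here.

### C. Impact of integral action and TVC

**Corollary 3.** *Under Sequence A, let $\bar\alpha=\bar q=0$ and $\bar\zeta\le1/4$. Both parts of Theorem 1 hold with $\beta=\Psi=\pi/4$, and $p_{\min}\le2\bar\zeta$, if*

$$
S>2+\frac{8\bar\zeta}{2\sqrt2-\bar\zeta}=2+2\sqrt2\,\bar\zeta+O(\bar\zeta^2). \tag{13}
$$

*Proof.* Here $J=\sqrt2\,[1+4\bar\zeta/(2\sqrt2-\bar\zeta)]<2$. Inequality (13) says $\varepsilon J<1/\sqrt2$, which is $\Gamma_1<1$. It also gives $\Gamma_3<\varepsilon/\rho_s^2<1$ and $\Gamma_2^2<(1+2\bar\zeta/\rho_s)/(2\rho_s^2)$.

Put $w=1-4\varepsilon^2$, so that $2\rho_s^2=1+\sqrt w$. It remains to show $w\rho_s^2\ge4\bar\zeta^2$. By concavity on $[0,1/4]$, we have $w\ge1-(1+\sqrt2\bar\zeta)^{-2}\ge1.8\bar\zeta$. Hence $w\rho_s^2\ge0.9\bar\zeta(1+1.8\bar\zeta)\ge4\bar\zeta^2$. ∎

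Table I evaluates (7) and (9)–(11) for further configurations. At $U_0=1$, the tuning rule of [1] gives $\zeta=1/4$, and gives $\alpha\le0.02$ for every PLL bandwidth of at least 2 Hz. The last row allows critically damped PLLs.

**Table I. Sufficient values of $S$.** The last five columns are rounded up, and $p_{\min}$ is evaluated at $U=1$.

| Sequence | $\bar\alpha$ | $\bar\zeta$ | $\bar q$ | $S$ | $\beta,\ \Psi$ | $J$ | $\Gamma_1$ | $\Gamma_2$ | $\Gamma_3$ | $p_{\min}$ |
|---|---|---|---|---|---|---|---|---|---|---|
| B | 0 | 0 | 0 | **2.15** | 41°, 41° | 1.326 | 0.995 | 0.99 | 0.59 | 0 |
| A | 0.02 | 1/4 | 0 | **2.9** | 40°, 41° | 1.813 | 0.995 | 0.84 | 0.36 | 0.46 |
| B | 0.02 | 1/4 | 0 | **3.3** | 36°, 37° | 1.804 | 0.998 | 0.81 | 0.26 | 0.57 |
| A | 0.02 | 1/4 | 1/3 | **3.4** | 40°, 41° | 2.117 | 0.991 | 0.82 | 0.53 | 0.77 |
| B | 0.02 | 1/4 | 1/3 | **3.9** | 36°, 37° | 2.097 | 0.982 | 0.71 | 0.41 | 0.87 |
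| B | 1/4 | 1/4 | 0 | **7.2** | 26°, 35° | 1.952 | 0.995 | 0.29 | 0.15 | 0.60 |

The TVC rows hold for every droop gain, reference and TVC bandwidth. They do not capture the benefit of a fast TVC reported in [1].

## IV. Analysis under Various Faults

Call an equilibrium *normal* if it belongs to constant inputs $U\ge1$ and $p_k\in[0,1]$, and has $i_k\ge0$ and $0\le\delta_k\le\delta_s$ for all $k$. Under (9), every normal equilibrium lies in $\Omega$ (Lemma 2). The ride-through statements below assume (9), (10), admissible inputs and positive final powers. A solution *loses synchronism* if some PLL angle reaches $\pi$.

### A. Voltage sag fault

Start from a normal equilibrium. Any variation of the grid voltage magnitude that stays at or above $U_0$ keeps the state in $\Omega$, whatever its shape and duration. The state converges once the inputs become constant.

In the setting of Corollary 1, the only requirement is

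$$
U_0>\Big(2\max_k\sum_lX_{kl}P_l\Big)^{1/2}.
$$

For $N=1$, this is the condition in [1] for an equilibrium to exist. Here it guarantees ride-through for the whole network.

### B. Phase jump fault

A phase jump adds $\varphi$ to every $\delta_k$ and $y_k$. By Lemma 2, the network recovers from a normal equilibrium whenever $0\le\varphi\le\beta-\delta_s$. In the setting of Corollary 1, this covers

$$
0\le\varphi<\delta_u-\delta_s=\arccos(2/S). \tag{14}
$$

This range vanishes as $S\downarrow2$. In [1], a PLL much faster than the DVC is found to give large phase-jump tolerance, so (14) might appear very conservative. The next result shows that this design rule can fail in a network.

**Theorem 2.** *Let all loops be proportional, with $\bar q=0$ and $U=p_k=1$. Before the jump, let $\delta_k=\delta_s$ and $i_k=\sec\delta_s$.*

1. *For $S>2$ and any $\varphi\in[0,\pi-2\delta_s)$, a single inverter with sufficiently small $\theta$ recovers without losing synchronism.*
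2. *Let $2<S<25/12$, and let $\varphi\in(0,\delta_u)$ satisfy $\sin(\delta_s+\varphi)>2\cos\delta_s-\sin\delta_s$. For every $\theta>0$, there are two inverters on one bus, with SCR $S$ and both with ratio $\theta$, that lose synchronism after the jump.*

The proof is in Appendix C. At $S=2.02$, one inverter can tolerate $98^\circ$, while two can fail at $18^\circ$. The cause is that the PLL of one inverter is slower than the DVC of the other. As $S\downarrow2$, the lower limit on $\varphi$ in part 2 is asymptotic to $2\arccos(2/S)$. Thus (14) is asymptotically within a factor of two of the best possible guarantee.

### C. Input power variation

Every admissible power profile starting from a normal equilibrium is tolerated. So is a simultaneous restart at full input power from $\delta_k=y_k=i_k=z_k=0$, where each DC link is at its reference voltage. This state lies in $\Omega$. Restart also shows that the linear term in (13) is necessary.

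**Theorem 3.** *Fix $\theta\in(0,1]$ and $0<c<2\sqrt2$. Let $N=1$, $\alpha=\bar q=0$, $U=p=1$ and $S=2+c\zeta$. For all sufficiently small $\zeta>0$, the solution starting from $\delta=i=z=0$ loses synchronism.*

The proof is in Appendix C. Under Sequence A, with proportional PLLs and no TVC, the threshold for safe restart of all networks is therefore $2+2\sqrt2\bar\zeta+o(\bar\zeta)$. To first order in $\bar\zeta$, no network is worse than a single inverter.

## V. Conclusions

For the model (1)–(2), one short-circuit ratio certifies an explicit ROA for any number of GFL inverters with interacting outer loops. For proportional loops without TVC, the certificate reaches the static limit when no PLL is slower than its own DVC. It is within 7.5% of that limit for arbitrary bandwidths. In the first case, the cost of DVC integral action is determined exactly to first order.

The values in Table I are sufficient and are not claimed to be optimal. The results do not cover sags below $U_0$, current saturation, or bandwidths high enough to excite the line and current-loop dynamics. No simulations or experiments are reported.

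## Appendix A. Invariance of the Stability Region

**Lemma 1.** *Under either sequence, $m=m_\theta$ is continuously differentiable on $[0,\Psi]$, and*

$$
m\cos\psi-\frac{m'}\theta\sin\psi\ge1,\qquad m\sin\psi+\frac{m'}\theta\cos\psi\ge0, \tag{A1}
$$

$$
\cos\psi\le m\le\mu,\qquad m\cos\psi\le M. \tag{A2}
$$

*Proof.* For $\theta\le1$, the expressions in (A1) equal $\cos^{\theta-1}\psi$ and $0$, and (A2) is immediate.

For $\theta>1$, put $\lambda=\theta-1$ and $n=m-\cos\psi\ge0$. Dominated convergence gives $n/\sin\psi\to0$ as $\psi\downarrow0$. Differentiation gives $m'=\theta(n\cot\psi-\sin\psi)$. Thus $m$ is $C^1$, and the expressions in (A1) equal $1$ and $n/\sin\psi$.

Substitute $\tau=\ln(\sin t/\sin\psi)$ in (6), and put $L=\ln(\sin\Psi/\sin\psi)$. Then

$$
n=\sin\psi\int_0^L\lambda e^{-\lambda\tau}\tan t\,d\tau\le\sin\psi\tan\Psi .
$$

Hence $m\le\cos(\Psi-\psi)/\cos\Psi\le\sec\Psi$.

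For $\psi\le t\le\pi/4$, we have $\sin\psi\cos\psi\tan t\le\sin^2t=e^{2(\tau-L)}\sin^2\Psi$. Integration gives

$$
m\cos\psi-1=n\cos\psi-\sin^2\psi\le\sin^2\Psi\;\frac{\lambda e^{-\lambda L}-2e^{-2L}}{2-\lambda},
$$

interpreted as a limit when $\lambda=2$. By the mean value theorem, the fraction equals $(x-1)e^{-x}$ for some $x\ge0$. This is at most $e^{-2}$. ∎

**Proof of Theorem 1, part 1.** Nagumo's theorem [14] states that a closed set is invariant for a locally Lipschitz vector field that lies in its tangent cone at every boundary point. The set $\Omega$ is defined by finitely many $C^1$ inequalities. At each boundary point some direction is strictly inward for all active inequalities. It therefore suffices to check the derivative of each active inequality.

In $\Omega$, (4), (A2) and (9) give

$$
A_k\ge\cos\beta,\qquad B_k\ge\sin\beta-\varepsilon MJ\ge\bar\alpha\Psi. \tag{A3}
$$

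In particular, $|V_k|\ge\cos\beta$. Fix an inverter and put $\eta=\alpha(\delta-y)$, so that $|\eta|\le\bar\alpha\Psi$. We have

$$
v_d=A\cos\psi+B\sin\psi\ge\cos\beta\cos\Psi,\qquad v_q=A\sin\psi-B\cos\psi. \tag{A4}
$$

*Angle bounds.* At $\delta=\beta$, $\dot\delta=a(\eta-B)\le0$. At $\delta=\beta-\Psi$, (4) with $\gamma=\delta$ gives $v_q\ge\sin(\Psi-\beta)\ge\bar\alpha\Psi$, so $\dot\delta\ge0$.

*Bounds on $y$ and $z$.* These states move toward $\delta\in[\beta-\Psi,\beta]$ and $i\in[0,\mu J]$, respectively.

*Lower current bound.* Equation (4) with $\gamma=\delta$ gives $-v_q\le U\sin\beta+\varepsilon\bar q\sin\Psi$. At $i=0$, therefore, $\dot i\ge b(p-p_{\min})\ge0$.

*Upper current bounds.* Let $i=Km$, where $K=J$ or $K=J_0+z/\mu$. Put

$$
A_e=A+\eta\sin\psi\ge A-\bar\alpha\Psi>0,\qquad B_e=B-\eta\cos\psi\ge0.
$$

Then $v_d=A_e\cos\psi+B_e\sin\psi$ and $\dot\psi=-a(A_e\sin\psi-B_e\cos\psi)$. Since $a=b/\theta$,

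$$
\frac{\dot i-Km'\dot\psi}{b}=p+qv_q+\zeta(i-z)-KA_e\Big(m\cos\psi-\frac{m'}\theta\sin\psi\Big)-KB_e\Big(m\sin\psi+\frac{m'}\theta\cos\psi\Big).
$$

Apply (A1), $p\le1$ and $qv_q\le\bar qA\sin\Psi$. The resulting coefficient of $A$ is $\bar q\sin\Psi-K$. It is negative because $K\ge\Pi/\cos\beta$, so $A$ may be replaced by $\cos\beta$:

$$
(\dot i-Km'\dot\psi)/b\le\Pi-rK+\zeta(i-z). \tag{A5}
$$

Throughout $\Omega$, $i-z\le J_0m-z(1-m/\mu)\le J_0m$.

For $K=J$, the right side of (A5) is therefore at most $\Pi-rJ+\bar\zeta\mu J_0=0$. This also holds when $\zeta=0$.

For $K=J_0+z/\mu$, including the term $\dot Km$ gives

$$
\frac1b\frac d{dt}(i-Km)\le\Pi-rJ_0+\zeta J_0\,m\Big(1-\frac m\mu\Big)\le\Pi-rJ_0+\frac{\bar\zeta\mu J_0}4=0.
$$

Hence $\Omega$ is invariant. Solutions exist for all time, because $\chi$ obeys a stable linear equation driven by $v_d$ and the other states are bounded. ∎

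## Appendix B. Convergence to the Operating Point

### A. Equilibria

**Lemma 2.** *Assume (9), and let $U\ge1$ and $p_k\in[0,1]$ be constant. Every equilibrium in $\Omega$ is normal. Every normal equilibrium has $|V_k|\ge\rho_s$, and lies in $\Omega$ after any phase jump $\varphi\in[0,\beta-\delta_s]$. If all $p_k>0$, the equilibrium itself is interior to $\Omega$.*

*Proof.* At an equilibrium, $v_{q,k}=0$, $y_k=\delta_k$, $z_k=i_k$ and $p_k=\rho_ki_k$, where $\rho_k=v_{d,k}$.

Suppose all angles lie in the window and all $i_k\ge0$. Apply the second line of (4) at an inverter with the smallest angle, taking $\gamma$ to be that angle. This shows that all angles are nonnegative, and positive if all $p_k>0$. The first line of (4) then gives

$$
\rho_k\cos(\gamma-\delta_k)\ge\cos\gamma\qquad\text{for }\delta_{\max}\le\gamma<\pi/2. \tag{B1}
$$

In particular, $i_k\le\sec\delta_{\max}$. At an inverter with the largest angle, the second line of (4) gives $\sin\delta_{\max}\le\varepsilon\sec\delta_{\max}$. Since $\delta_{\max}\le\beta<\delta_u$, it follows that $\delta_{\max}\le\delta_s$. Taking $\gamma=\delta_s$ in (B1) gives $\rho_k\ge\rho_s$.

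Taking $\gamma=\beta-\varphi$ gives

$$
i_k\le\frac{\cos(\beta-\varphi-\delta_k)}{\cos\beta}\le J_0\,m_{\theta_k}(\beta-\varphi-\delta_k),
$$

so the shifted state satisfies (8). If $\varphi=0$ and $p_k>0$, the first inequality is strict, because $W_{kk}i_k\sin(\beta-\delta_k)>0$ in (4). If all $p_k>0$, every inequality in (8) is thus strict. ∎

### B. Proof of Theorem 1, part 2

For large $R_0$, the set $\Omega\cap\{|\chi_k|\le R_0\text{ for all }k\}$ is invariant and homeomorphic to a closed cube. By Brouwer's theorem each time-$t$ map has a fixed point there. A limit of such points as $t\downarrow0$ is an equilibrium $\xi^*$, to which Lemma 2 applies.

Let $\xi(t)$ be any solution in $\Omega$. A tilde denotes deviation from $\xi^*$, and $d_0=|\tilde\xi(0)|$. Integrals and $L^2$ norms $\|\cdot\|$ are over $[0,T]$. Constants $C$ may depend on the system, but not on $T$ or on the solution. For each inverter put

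$$
\rho=|V^*|,\qquad \tilde v=v_d-\rho,\qquad E=v_d(1-\cos\tilde\delta)+v_q\sin\tilde\delta,\qquad h=\frac{2(1-\cos\tilde\delta)}{\cos\psi}.
$$

*1) Network.* The matrix $W$ is self-adjoint for $\langle f,g\rangle=\sum_kP_k\overline{f_k}g_k$, with spectrum in $[0,\varepsilon]$. Let $I=(i-jq)e^{j\delta}$. Since $\tilde V=jW\tilde I$,

$$
\langle\tilde V,\tilde V\rangle\le\varepsilon\operatorname{Im}\langle\tilde I,\tilde V\rangle .
$$

For the active part $u=ie^{j\delta}$, use $2\varepsilon\operatorname{Im}(\overline{\tilde u}\tilde V)\le\varepsilon^2|\tilde u|^2+|\tilde V|^2$. This gives

$$
\sum_kP_k\big(|\tilde V_k|^2-\varepsilon^2|\tilde u_k|^2-2\varepsilon R_k\big)\le0,\qquad R=\operatorname{Re}\big[(qe^{-j\delta}-q^*e^{-j\delta^*})\tilde V\big].
$$

Since $\operatorname{Re}(Ve^{-j\delta^*})=v_d-E$, expansion yields

$$
|\tilde V|^2=\tilde v^2+v_q^2+2\rho E,\qquad R=\tilde q\tilde v+q\rho(1-\cos\tilde\delta)+q^*E .
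$$

Also, $|\tilde u|^2=\tilde i^2+ii^*h\cos\psi\le\tilde i^2+MJh/\rho$. Therefore

$$
\sum_kP_k\Big\{\big[\tilde v^2+v_q^2-\varepsilon^2\tilde i^2\big]+\Big[2(\rho-\varepsilon q^*)E-\Big(\frac{\varepsilon^2MJ}\rho+\varepsilon\bar q\rho\Big)h\Big]-2\varepsilon\tilde q\tilde v\Big\}_k\le0. \tag{B2}
$$

Each of the three groups of terms is now estimated from one control loop.

*2) DVC.* The power mismatch in (2b) can be written in two ways:

$$
p-iv_d+qv_q=-\rho\tilde i-f_1=-v_d\tilde i-f_2,\qquad f_1=i\tilde v-qv_q,\quad f_2=i^*\tilde v-qv_q.
$$

In the first form, $\tilde i$ is the output of a stable linear system with input $-f_1/\rho$. After rescaling frequency by $\rho b$, its transfer function is

$$
H(s)=\frac{s+\kappa}{s^2+s+\kappa},\qquad \kappa=\zeta/\rho,
$$

or $1/(s+1)$ if $\zeta=0$. The bound $|H(j\omega)|^2\le1+2\kappa$ is equivalent to $(1+2\kappa)\omega^4-4\kappa^2\omega^2+2\kappa^3\ge0$. This holds because the discriminant in $\omega^2$ is $-8\kappa^3$. Hence

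$$
\|\tilde i\|\le\rho^{-1}\sqrt{1+2\kappa}\,\|f_1\|+Cd_0 .
$$

In the second form, (A4) gives

$$
\frac1{2b}\frac d{dt}(\tilde i^2+\tilde z^2)=-(v_d-\zeta)\tilde i^2-\zeta\tilde z^2-\tilde if_2\le-(\cos\beta\cos\Psi-\bar\zeta)\tilde i^2+|\tilde if_2| .
$$

Apply the Cauchy–Schwarz inequality to $f_1$ and $f_2$, using $0\le i\le\mu J$ and $i^*\le1/\rho_s$. The two forms together give

$$
\|\tilde i\|\le\min\{G_1,G_2\}\big(\|\tilde v\|^2+\|v_q\|^2\big)^{1/2}+Cd_0. \tag{B3}
$$

The integral of the first bracket in (B2) is thus at least $\tfrac12(1-\Gamma_2^2)(\|\tilde v\|^2+\|v_q\|^2)-Cd_0^2$.

*3) PLL.* Substituting (5) into $E$, and using $\psi+\tilde\delta=\psi^*$, gives

$$
2E=Ah+2v_qF(\delta),\qquad F(\delta)=\frac{\sin\psi^*-\sin\psi}{\cos\psi}.
$$

The function $F$ has the sign of $\tilde\delta$. Its primitive $\Phi$ with $\Phi(\delta^*)=0$ therefore satisfies $0\le\Phi\le C\tilde\delta^2$. Since $v_q=\dot\delta/a-\eta$, (A3) gives

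$$
2\int E\ge\cos\beta\int h-2\|\eta\|\,\|F\|-Cd_0^2 .
$$

The transfer function from $\tilde\delta$ to $\eta$ is $\alpha s/(s+\alpha a)$, so $\|\eta\|\le\bar\alpha\|\tilde\delta\|+Cd_0$. Since $|\tilde\delta|<\pi/2$, we also have $\tilde\delta^2\le\pi^2h/8$ and $F^2\le h/\cos\Psi$. Because $\pi/\sqrt2<9/4$, Young's inequality gives

$$
2\int E\ge r_1\int h-Cd_0^2 .
$$

When $\alpha=0$ this is immediate, as $\eta=0$. By (10), $\rho-\varepsilon q^*>0$. The integral of the second bracket in (B2) is then at least $\rho r_1(1-\Gamma_3)\int h-Cd_0^2$.

*4) TVC.* Let $\Theta(\chi)=\int_{\chi^*}^{\chi}(\sigma(x)-q^*)\,dx$, so that $0\le\Theta\le C\tilde\chi^2$. From (2c) and monotonicity of $\sigma$,

$$
-k_v\tilde q\tilde v=\tilde q\tilde\chi+\dot\Theta/\omega_{\rm tvc}\ge\dot\Theta/\omega_{\rm tvc}.
$$

Hence $-\int\tilde q\tilde v\ge-Cd_0^2$.

*5) Conclusion.* Integrating (B2) now bounds $\sum_k\int(\tilde v_k^2+v_{q,k}^2+h_k)$ by $Cd_0^2$. This controls $\tilde\delta$ and, through (B3), $\tilde i$. The states $\tilde y,\tilde z,\tilde\chi$ are outputs of stable filters driven by $\tilde\delta,\tilde i,\tilde v$. Let $T\to\infty$ and start from an arbitrary time $t$, which invariance permits. Then

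$$
D(t):=\int_t^\infty|\tilde\xi|^2\le C|\tilde\xi(t)|^2=-C\dot D(t),
$$

so $D(t)\le Cd_0^2e^{-t/C}$.

The vector field has a Lipschitz constant $\ell$ on $\Omega$. Thus $|\tilde\xi(t+s)|\ge e^{-\ell s}|\tilde\xi(t)|$, which gives $|\tilde\xi(t)|^2\le2\ell D(t)$. This proves exponential convergence in $\Omega$, and hence uniqueness of the equilibrium. Since $\xi^*$ is interior, it also proves exponential stability. ∎

## Appendix C. Instability Results

Both proofs use the single-inverter system

$$
\dot d=a(\varepsilon'i-U'\sin d),\qquad \dot i=b[1-U'i\cos d+\zeta(i-z)],\qquad \dot z=\zeta b(i-z). \tag{C1}
$$

Suppose $d$ reaches $\pi/2$ from below at a time when $1+\zeta(i-z)>0$. At that time $\varepsilon'i\ge U'$. While $d\in[\pi/2,3\pi/2]$, both $i-z$ and $i$ increase strictly, so $\dot d$ becomes positive and stays bounded away from zero. Hence $d$ goes on to reach $3\pi/2$.

### A. Proof of Theorem 2

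*Part 1.* Fix $a$ and first set $b=0$. Then $\dot\delta=a(\sin\delta_s-\sin\delta)$, so $\delta$ returns monotonically to $\delta_s$. For any fixed $\beta\in(\delta_s,\delta_u)$, the state enters the open set

$$
0<\delta<\beta,\qquad 0<i<\cos(\beta-\delta)/\cos\beta .
$$

By continuous dependence, it does so for all small $b>0$, without $\delta$ reaching $\pi$. This set lies in $\Omega$ for every $\theta\le1$, and (9)–(10) hold as in Corollary 1. Theorem 1 completes the argument.

*Part 2.* Put $\delta_0=\delta_s+\varphi<\pi/2$. Give inverter 2 the fraction

$$
f=\frac{\sin\delta_0-\cos\delta_s}{\sin\delta_s}\in(0,1)
$$

of the total power, and first freeze its state after the jump. Inverter 1 then sees the source

$$
1+jf\sin\delta_s\,e^{j\delta_0}=e^{j\delta_0}(\cos\delta_0-j\cos\delta_s),
$$

whose argument lies in $(0,\pi/2)$. Let $U'$ be its magnitude, and let $d$ be the angle of PLL 1 relative to it. Then $d(0)\in(0,\pi/2)$, and $(d,i_1)$ obeys (C1) with $\zeta=0$ and $\varepsilon'=(1-f)\varepsilon$. Using $\varepsilon=\sin\delta_s\cos\delta_s$,

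$$
2\varepsilon'-U'^2=(\sin\delta_0-\cos\delta_s)^2-(\cos\delta_s-\sin\delta_s)^2>0.
$$

An equilibrium would require $U'^2\sin2d=2\varepsilon'$, so this planar system has none.

Suppose $d<\pi/2$ for all time. Then $d$ and $i_1$ stay positive, and $\dot i_1\le b$. Above a fixed current level we have $\dot d\ge1$. Each stay above that level therefore lasts less than $\pi/2$, so $i_1$ is bounded. By the Poincaré–Bendixson theorem, and because every periodic orbit encloses an equilibrium, a bounded planar orbit implies that an equilibrium exists. This is a contradiction.

Thus $d$ reaches $\pi/2$ and then $3\pi/2$, so $\delta_1>\pi$ at a finite time. By continuous dependence, this remains true when $(a_2,b_2)$ is a sufficiently small positive multiple of $(a_1,b_1)$. ∎

### B. Proof of Theorem 3

Rescale time so that $b=1$, and take $\zeta<1/10$, so that $S<3$.

Until $\delta$ reaches $\pi/2$, we have $\delta\ge0$, $0\le i<10$ and $0\le z\le10$. Indeed, within these bounds $\dot i\le2$, and $\dot i>0$ at $i=0$. A rise of $i$ from 6 to 10 would take at least two time units with $\dot\delta\ge1$, which is impossible. In particular, $1+\zeta(i-z)>0$. By the observation after (C1), it suffices to show that $\delta$ reaches $\pi/2$.

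Suppose it never does. Then $z(t)\le10\zeta t$. Define

$$
Q(s)=1-S\sin s\,(\cos s-\zeta)=1-\sin2s+\zeta\Big(S\sin s-\frac c2\sin2s\Big).
$$

On $[0,\pi/2]$, the term $1-\sin2s$ vanishes only at $\pi/4$. There the last bracket is at least $\sqrt2-c/2>0$. Hence there is $\kappa\in(0,1/10]$, depending only on $c$, such that for all small $\zeta$,

$$
Q(s)\ge10g(s)\quad\text{on }[0,\pi/2],\qquad g(s):=\kappa(1-\sin2s+\zeta).
$$

Let $s(t)$ solve $\dot s=g(s)$ with $s(1)=0$. It reaches $\pi/2$ at a time $T=O(\zeta^{-1/2})$. On $[0,T]$ we have $\zeta z\le\nu:=10\zeta^2T$. For small $\zeta$, $\nu\le\kappa\zeta\le g$.

On $[0,T]$, the pair $(\delta,i)$ is therefore a supersolution of

$$
\theta\dot\delta=i/S-\sin\delta,\qquad \dot i=1-\nu-i(\cos\delta-\zeta). \tag{C2}
$$

On $[1,T]$, the pair $(s,\iota)$ with $\iota=S(\sin s+\theta g(s))$ is a subsolution. The first equation holds exactly. For the second, $|g'|\le1$ gives

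$$
\dot\iota+\iota(\cos s-\zeta)-1+\nu\le Sg\,(2+|g'|)-Q+\nu\le9g-10g+g=0 .
$$

At $t=1$, we have $\delta\ge0=s$ and $i\ge(1-\nu)(1-e^{-1})>1/2>\iota$.

The off-diagonal partial derivatives of (C2) are nonnegative on $[0,\pi/2]\times[0,\infty)$. For such systems, the Kamke–Müller comparison theorem [16] states that a supersolution starting above a subsolution remains above it. Hence $\delta(T)\ge s(T)=\pi/2$, a contradiction. ∎

## References

[1] Y. Zhang, Y. Gu, Y. Zhu, Y. Li, H.-D. Chiang, and T. C. Green, "Consideration of control-loop interaction in transient stability of grid-following inverters using bandwidth separation method," arXiv:2605.05932, 2026.

[2] X. Wang, M. G. Taul, H. Wu, Y. Liao, F. Blaabjerg, and L. Harnefors, "Grid-synchronization stability of converter-based resources—an overview," *IEEE Open J. Ind. Appl.*, vol. 1, 2020.

[3] Y. Zhang, H.-D. Chiang, Y. Li, and Y. Wu, "Unified energy function tailored to inverter-based resources with PI controllers for transient stability analysis," arXiv:2604.23697, 2026.

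[4] M. G. Taul, X. Wang, P. Davari, and F. Blaabjerg, "Reduced-order and aggregated modeling of large-signal synchronization stability for multi-converter systems," *IEEE J. Emerg. Sel. Topics Power Electron.*, vol. 9, no. 3, 2021.

[5] Y. Tang, J. Zhao, and B. Zhang, "Local energy function-based power system transient stability analysis with grid forming and grid following inverters," arXiv:2609.06714, 2026.

[6] Q. Qu, K. Chen, X. Xiang, W. Li, and Y. Gu, "A small-gain-like framework for large-signal stability evaluation of multi-converter systems," arXiv:2608.29570, 2026.

[7] W. Dong, H. Xin, D. Wu, and L. Huang, "Small signal stability analysis of multi-infeed power electronic systems based on grid strength assessment," *IEEE Trans. Power Syst.*, vol. 34, no. 2, 2019.

[8] L. Huang, V. Häberle, R. Leng, H. Xin, H. Geng, F. Dörfler, and X. He, "Decentralized stability certificates for interoperability in power-electronics-dominated power systems," arXiv:2610.26527, 2026.

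[9] CIGRE Working Group B4.62, *Connection of Wind Farms to Weak AC Networks*, Technical Brochure 671, 2016.

[10] Z. Qiu and Y. Gu, "Power margin ratio – a large-signal system strength metric for inverter-based resources-dominated power systems," arXiv:2602.11429, 2026.

[11] S. Bolognani and S. Zampieri, "On the existence and linear approximation of the power flow solution in power distribution networks," *IEEE Trans. Power Syst.*, vol. 31, no. 1, 2016.

[12] B. Cui and X. A. Sun, "Solvability of power flow equations through existence and uniqueness of complex fixed point," arXiv:1904.08855, 2019.

[13] W. T. Scott and H. S. Wall, "A convergence theorem for continued fractions," *Trans. Amer. Math. Soc.*, vol. 47, 1940.

[14] F. Blanchini, "Set invariance in control," *Automatica*, vol. 35, no. 11, 1999.

[15] C. A. Desoer and M. Vidyasagar, *Feedback Systems: Input–Output Properties*. Academic Press, 1975.

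[16] W. Walter, *Ordinary Differential Equations*. Springer, 1998.
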